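# Exact $L_1$-subspace Computation Faster than Sign-matrix Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markopoulos, Karystinos and Pados compute the $K$ maximum-projection $L_1$ principal components of a rank-$d$ matrix of $N$ samples in time $O(N^{dK-K+1})$. Orthonormal frames induce $\Theta(N^{\mu})$ sign matrices in the worst case, where $\mu=dK-K(K+1)/2$. We give exact algorithms that take polynomially less time than listing these matrices. For arbitrary real data and all $2\le K\le d$, except $d=K\in\{2,3\}$, the expected time is $O(N^{\mu-\eta+\varepsilon})$. The gain $\eta$ is explicit, is at least $1/100$, and tends to $1$ as $K/d\to0$. For integer data of magnitude $O(N^\gamma)$, we lower the leading term $dK$ itself. Up to an additive $O((1+\gamma)K^2)$, the exponent becomes $\frac34dK$ when $3$ divides $K$, and $\frac{1+\gamma}{2}dK$ for even $K$ and data of full row rank.

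## I. Introduction

A few faulty measurements can move an $L_2$ principal subspace far from the signal subspace. Maximizing the $L_1$ norm of the projected data limits their influence, but makes the computation much harder. Even for one component, the problem is NP-hard [1], [2] and W[1]-hard in the dimension [3]. Practical methods such as fixed-point iteration [4] and bit flipping [5] do not guarantee an optimum.

For fixed dimension, Markopoulos, Karystinos and Pados [1] gave an exact algorithm with exponent $dK-K+1$. It lists binary sign matrices and evaluates a nuclear norm for each. Standard real algebraic geometry shortens the list to $O(N^{\mu_K})$ matrices, where
$$\mu_K=dK-K(K+1)/2$$
is the dimension of the set of orthonormal $K$-frames. This is the limit for any method that visits every sign matrix of a frame. We know of no published exact algorithm for several components with a smaller exponent.

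This paper passes that limit in two ways.

- **Real data (Proposition 3).** The exponent falls strictly below $\mu_K$, with no assumption of general position or bounded precision. All columns of a frame share one partition tree, so a data structure built for some columns can be reused for many choices of the others.
- **Quantized data (Proposition 5).** When $d$ is large relative to $K$, the exponent falls by a constant factor. The objective depends only on a small integer Gram matrix, and the attainable Gram matrices can be found collectively.

Section II fixes notation. Sections III and IV treat real and quantized data. Section V compares exponents, and Section VI concludes.

## II. Problem Statement

Let $X=[x_1\ \cdots\ x_N]\in\mathbb R^{D\times N}$ have rank $d$, and let $2\le K\le d$. We seek a maximizer of
$$\mathrm{OPT}=\max_{R\in\mathbb R^{D\times K},\ R^TR=I_K}\|X^TR\|_1, \tag{1}$$
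where $\|\cdot\|_1$ sums the absolute values of all entries. The nuclear norm is $\|V\|_*=\operatorname{tr}\big((V^TV)^{1/2}\big)$. For $1\le q\le d$, put
$$\mathcal S_q=\{R\in\mathbb R^{d\times q}:R^TR=I_q\},\qquad \mu_q=\dim\mathcal S_q=dq-\frac{q(q+1)}2 .$$

The numbers $D$, $K$ and $\varepsilon>0$ are constants. As in [1], real arithmetic, comparisons and decompositions of constant-size matrices have unit cost. In Section III we also draw random integers.

A semialgebraic set has *bounded complexity* if it is described by a bounded number of polynomial inequalities of bounded degree. Quantifier elimination, emptiness tests and the computation of connected components take constant time for such sets [6].

## III. Multiple $L_1$ Components of Real Data

### A. Search over Sign Matrices

We start from the binary form of (1).

**Proposition 1** ([1]). *We have $\mathrm{OPT}=\max_{B\in\{\pm1\}^{N\times K}}\|XB\|_*$. If $B$ is a maximizer and $XB=U_1\Sigma U_2^T$ is a thin SVD with $K\times K$ factor $\Sigma$, then $U_1U_2^T$ solves (1).*

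*Proof.* For fixed $R$, the maximum of $\operatorname{tr}(R^TXB)$ over $B$ is $\|X^TR\|_1$. For fixed $B$, its maximum over $R$ is $\|XB\|_*$, attained at $U_1U_2^T$. ∎

It therefore suffices to find an optimal $B$. Writing the samples in an orthonormal basis of their span takes $O(N)$ time and preserves $\|XB\|_*$. Zero samples can be dropped. In this section we thus assume that $D=d$ and that every $x_i\ne0$.

**Proposition 2.** *The largest possible number of matrices $\operatorname{sgn}(X^TR)$, $R\in\mathcal S_K$, is $\Theta(N^{\mu_K})$.*

*Proof.* The upper bound is the standard bound on the sign conditions of $NK$ polynomials of bounded degree on a variety of dimension $\mu_K$ [6].

For the lower bound, the ratios $y_{ik}=R_{ik}/R_{kk}$, with $k\le K$ and $k<i\le d$, are local coordinates on $\mathcal S_K$ near $[e_1\ \cdots\ e_K]$. For each such pair, take the samples $e_i-\theta e_k$ for $\lfloor N/\mu_K\rfloor$ distinct values $\theta$ in a small fixed interval around $0$. Such a sample has sign $\operatorname{sgn}(y_{ik}-\theta)$ against column $k$. The $\Omega(N^{\mu_K})$ cells of the resulting grid have distinct sign matrices. ∎

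Taking the $\theta$ to be fractions with denominators $O(\sqrt N)$ and clearing denominators gives the same lower bound for integer data of magnitude $O(\sqrt N)$.

### B. Earlier Approaches and Tools

The algorithm of [1] ignores orthogonality when it forms candidates. It tries $O(N^{(d-1)K})$ matrices at cost $O(N)$ each. The general algorithm of Basu, Pollack and Roy [7] lists the sign conditions on $\mathcal S_K$ in time $O(N^{\mu_K+1})$.

Our method follows Yao's idea [8] of building an expensive point-location structure for each small group of objects and amortizing it over many queries. The task here is to do so while keeping the saving that comes from orthogonality. We use three published results, each for a fixed dimension $p$.

- **(F1)** *Polynomial partitioning* (Guth [9]; algorithm in [10, Theorem 4]). Given $n$ hyperplanes in $\mathbb R^p$ and a constant $E\ge2$, one can compute in $O(n+1)$ expected time a nonzero polynomial $f$ of degree at most $c_1E$ such that each connected component of $\{f\ne0\}$ meets at most $n/E$ of the hyperplanes. Here $c_1$ depends only on $p$.
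- **(F2)** *Components on a variety* (Barone and Basu [11]). Let $\mathcal W\subset\mathbb R^p$ be an $m$-dimensional real algebraic set defined by quadrics. If $\deg f\le\Delta$ and $\Delta\ge2$, then $\mathcal W\cap\{f\ne0\}$ has at most $c_2\Delta^m$ connected components. Here $c_2$ depends only on $p$.
- **(F3)** *Point enclosure* (Agarwal, Aronov, Ezra and Zahl [10, Theorem 5]). Any $n$ semialgebraic sets of bounded complexity in $\mathbb R^p$ can be preprocessed in $O(n^{p+\varepsilon})$ expected time so that the number of them containing a query point is found in $O(\log n)$ time.

### C. Exact Computation below the Enumeration Exponent

Put $l=\lfloor K/2\rfloor$, $j=\lceil K/2\rceil$, $t=\mu_l+l$, and
$$\eta=\frac{(\mu_K-\mu_j)(\mu_K-\mu_l)}{\mu_j(t-1)+\mu_K-\mu_l}. \tag{2}$$

**Proposition 3.** *Let $2\le K\le d$ and $(d,K)\notin\{(2,2),(3,3)\}$. For every $\varepsilon>0$, a randomized algorithm that is always correct solves (1) for every real rank-$d$ matrix $X$ in expected time*
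$$O\big(N^{\,dK-K(K+1)/2-\eta+\varepsilon}\big).$$
*Moreover,*
$$\eta\ge\max\left\{\frac1{100},\ \Big(1-\frac{3(K+1)}{4d}\Big)^2\right\}. \tag{3}$$

We prove Proposition 3 in six steps. Fix a large constant $E$ and put $h=\lfloor\log_EN\rfloor+1$, so that $N<E^h\le EN$. The notation $O^*(\cdot)$ hides a power of $N$ whose exponent can be made arbitrarily small by increasing $E$ and decreasing the $\varepsilon$ of (F3). In particular, $C^h=O^*(1)$ for every constant $C$ independent of $E$.

*1) One tree for all columns.* Each node $\nu$ has a set $I_\nu$ of undecided sample indices, a sign $b_i$ for each $i\notin I_\nu$, and the vector
$$u_\nu=\sum_{i\notin I_\nu}b_ix_i.$$
At the root all indices are undecided. Each sign is stored at the node where it is decided.

At a node of depth less than $h$, intersect the hyperplanes $\{\xi:x_i^T\xi=0\}$, $i\in I_\nu$, with the chart $\{\xi_d=1\}$. Apply (F1) to the nonempty intersections. Homogenize the resulting polynomial and multiply it by $\xi_d$, obtaining a nonzero homogeneous polynomial $P_\nu$ of degree at most $c_1E+1$.

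Each connected component $\Omega$ of $\{P_\nu\ne0\}\subset\mathbb R^d$ is an open cone. The map $\xi\mapsto\xi/\xi_d$ sends it into one component in the chart. Hence $\Omega$ meets at most $|I_\nu|/E$ of the hyperplanes.

Create one child for each $\Omega$. An index $i\in I_\nu$ stays undecided if its hyperplane meets $\Omega$. Otherwise $x_i^T\xi$ has constant sign on $\Omega$, and this sign becomes $b_i$.

A node of depth $i$ has at most $N/E^i$ undecided indices and is processed in $O(1+N/E^i)$ expected time. At depth $h$ nothing is undecided. Every leaf therefore has $u_\nu=Xb$ for some $b\in\{\pm1\}^N$.

*2) Admissible tuples.* Let $1\le q\le K$. Call the $q$-tuple of roots *admissible*. Given an admissible tuple $(\nu_1,\dots,\nu_q)$, choose one child of each entry, with cones $\Omega_1,\dots,\Omega_q$. Call this child tuple admissible if
$$(\Omega_1\times\cdots\times\Omega_q)\cap\mathcal S_q\ne\emptyset .$$
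The test does not involve the cones of the ancestors, so it takes constant time. By induction, every subtuple of an admissible tuple is admissible.

Apply (F2) to $\mathcal S_q$ and the polynomial $\prod_kP_{\nu_k}(r_k)$, where $r_k$ is column $k$ of $R$. Each resulting component lies in exactly one product $\Omega_1\times\cdots\times\Omega_q$. Consequently, for some $C\ge1$ independent of $E$,
$$\text{an admissible $q$-tuple has at most $CE^{\mu_q}$ admissible child tuples.} \tag{4}$$

Every cone meets the unit sphere, so every node is an admissible $1$-tuple. By (4), there are at most $(CE^{d-1})^i$ nodes of depth $i$. The tree is thus built in $O^*(N^{d-1})$ expected time.

*3) An implicit candidate list.* Choose a depth $h_0\in\{0,\dots,h\}$ and put $s=E^{h-h_0}$. For $q\in\{j,l\}$ and an admissible $q$-tuple $\alpha$ of depth $h_0$, let $\mathcal Y_\alpha$ list the matrices $[u_{\nu_1}\ \cdots\ u_{\nu_q}]$ of all admissible leaf tuples descending from $\alpha$. By (4), there are $O^*((N/s)^{\mu_q})$ such lists. Each has size and construction time $O^*(s^{\mu_q})$.

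Enumerate the admissible $K$-tuples only to depth $h_0$. Write each as $(\beta,\alpha)$, where $\beta$ has $l$ entries and $\alpha$ has $j$. For each $V\in\mathcal Y_\beta$, form the *query* $(V,\alpha)$. The number of queries, and the time to generate them, is
$$O^*\big((N/s)^{\mu_K}s^{\mu_l}\big). \tag{5}$$
The *candidates* of this query are the matrices $[V\ Y]$ with $Y\in\mathcal Y_\alpha$. We count candidates with multiplicity and never list them all. Each is $XB$ for a binary $B$, so its nuclear norm is at most $\mathrm{OPT}$.

We claim that some candidate attains $\mathrm{OPT}$. Call $R\in\mathcal S_K$ *generic* if $P_\nu(r_k)\ne0$ for all internal nodes $\nu$ and all $k$. A nonzero homogeneous polynomial vanishes on a null subset of the sphere. For any frame $R$, the frame $QR$ is therefore generic for almost every rotation $Q$. Thus generic frames are dense.

Each column $r_k$ of a generic frame determines a root-to-leaf path, obtained by always moving to the child whose cone contains $r_k$. Its leaf has sign vector $\operatorname{sgn}(X^Tr_k)$. At every depth the $K$ nodes form an admissible tuple, since $R$ witnesses the test. Hence $XB$ is a candidate for $B=\operatorname{sgn}(X^TR)$, and
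$$\|XB\|_*\ge\operatorname{tr}(R^TXB)=\|X^TR\|_1 .$$
The supremum of the right side over generic frames is $\mathrm{OPT}$. There are finitely many candidates, so the claim follows.

*4) Counting the candidates above a threshold.* Every $V\in\mathbb R^{d\times l}$ factors as $V=LQ$, where $Q$ is orthogonal of size $l$ and $L_{ik}=0$ for $i<k$. The matrix $L$ has $dl-l(l-1)/2=t$ free entries, and $\|[V\ Y]\|_*=\|[L\ Y]\|_*$.

For a threshold $\tau$, define
$$\Gamma_Y=\{L\in\mathbb R^t:\|[L\ Y]\|_*>\tau\}.$$
Membership means that some $R\in\mathcal S_K$ satisfies $\operatorname{tr}(R^T[L\ Y])>\tau$. By quantifier elimination, $\Gamma_Y$ has bounded complexity.

For each admissible $j$-tuple $\alpha$ of depth $h_0$, preprocess the sets $\Gamma_Y$, $Y\in\mathcal Y_\alpha$, by (F3). This structure does not depend on $\beta$, so it is built only once for each $\alpha$. The total expected time is
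$$O^*\big((N/s)^{\mu_j}s^{\mu_jt}\big). \tag{6}$$
For each query $(V,\alpha)$, we then obtain in $O(\log N)$ time the number of its candidates with nuclear norm above $\tau$.

*5) From counting to maximization.* We use the standard method of random thresholds. Start with $\tau=-1$ and run Step 4. If no candidate exceeds $\tau$, return the last candidate chosen.

Otherwise pick a query with probability proportional to its count. Scan its list and pick uniformly one of its candidates above $\tau$. Set $\tau$ to the nuclear norm of that candidate and repeat.

The chosen candidate is uniform among all those above the old threshold. The expected number above the new threshold is therefore at most half the previous number. There are $N^{O(1)}$ candidates, so the expected number of rounds is $O(\log N)$. Conditional on earlier rounds, each round has expected cost bounded by the sum of (5) and (6).

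The output is optimal by Step 3. Its signs are read from the tree in $O(N)$ time, and Proposition 1 gives the components.

*6) Choice of depth.* Directly from the definition of $\mu_q$,
$$\mu_K-\mu_j=\frac{l(2d-K-j-1)}2\le\mu_l,\qquad \mu_K-\mu_l=\frac{j(2d-K-l-1)}2\le\mu_j. \tag{7}$$
Put
$$\sigma=\frac{\mu_K-\mu_j}{\mu_j(t-1)+\mu_K-\mu_l}.$$
Since $\mu_l\le t-1$, we have $0\le\sigma\le1$. We can thus choose $h_0$ so that $s$ is within a factor $E$ of $N^\sigma$. The exponents in (5) and (6) are then
$$\mu_K-\sigma(\mu_K-\mu_l)\qquad\text{and}\qquad\mu_j+\sigma\mu_j(t-1).$$
Both equal $\mu_K-\eta$. The second expression is at least $d-1$, so the cost of the tree is absorbed. This proves the running time.

To prove (3), put $g=2d-K-j-1$. By (7), the numerator of (2) is at least $jlg^2/4$, and its denominator is at most $\mu_jt\le jld^2$. Thus $\eta\ge(g/2d)^2$.

We have $g\ge2d-3(K+1)/2\ge0$, which gives the second bound in (3). If $K<d$, then $g\ge d/2$. If $K=d\ge4$, then $g=\lfloor d/2\rfloor-1\ge d/5$. In both cases $\eta\ge1/100$. ∎

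## IV. Multiple $L_1$ Components of Quantized Data

We now assume that $X\in\mathbb Z^{D\times N}$ has entries of magnitude at most $M$, as it does after analog-to-digital conversion. We keep the original coordinates and put $H=NM$.

### A. Search over Gram Matrices

Let $\mathcal V$ be the vertex set of the zonotope $X[-1,1]^N$. Each vertex is $Xb$ for a binary vector $b$, so it has integer entries of magnitude at most $H$. There are $n=O(N^{d-1})$ vertices. They can be listed with their sign vectors in $O(N^d)$ time by constructing a hyperplane arrangement [12]. Write $\mathcal V^q$ for the set of matrices with $q$ columns from $\mathcal V$.

Fix $1\le k<K$. For $Y\in\mathcal V^k$ and $Z\in\mathcal V^{K-k}$, consider
$$T=Y^T[Y\ Z].$$
This is a $k\times K$ integer matrix with entries of magnitude at most $DH^2$ and a symmetric leading $k\times k$ block. Let $\mathcal T$ be the set of all matrices with these properties. They have $k(2K-k+1)/2$ free entries, so
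$$|\mathcal T|=O\big(H^{k(2K-k+1)}\big). \tag{8}$$
Call $(T,Z)\in\mathcal T\times\mathcal V^{K-k}$ *attainable* if $T=Y^T[Y\ Z]$ for some $Y\in\mathcal V^k$.

**Proposition 4.** *Given all attainable pairs, an optimal $B$ can be found in constant time per pair plus $O(n^k+N)$ time.*

*Proof.* The nuclear norm is convex in each column. By Proposition 1, $\mathrm{OPT}$ is therefore its maximum over $\mathcal V^K$. The pair $(T,Z)$ determines the Gram matrix of $[Y\ Z]$, and hence its nuclear norm. Select the best pair, scan $\mathcal V^k$ for a matching $Y$, and output the sign vectors of the $K$ vertices. ∎

By quantifier elimination, comparing two of these norms amounts to sign tests of fixed integer polynomials in the Gram entries. Integers of $O(\log H)$ bits therefore suffice.

### B. Earlier Approaches and Tools

The bound of [1] takes no advantage of quantization. We use two classical techniques to find the attainable pairs.

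The first is the reduction of clique detection to matrix multiplication by Nešetřil and Poljak [13], combined with the enumeration of edge values used by Williams [14]. The second is the coordinate-by-coordinate dynamic programming of Yates [15].

Let $\omega$ denote the exponent of matrix multiplication. The recent preprints [16], [17] give $\omega\le9/4$. We use this value only to evaluate our bound.

### C. Exact Computation with a Smaller Leading Term

**Proposition 5.** *Let $X\in\mathbb Z^{D\times N}$ have rank $d$ and entries of magnitude at most $M$. An optimal $B$, and hence a solution of (1), can be computed deterministically within each of the following bounds.*

*(i) For $K\ge3$ and $k=\lfloor K/3\rfloor$:*
$$O\big(N^{(d-1)(K-(3-\omega)k)+\varepsilon}\,(NM)^{k(2K-k+1)}\big).$$

*(ii) For $K\ge2$ and $k=\lfloor K/2\rfloor$:*
$$O\big(N^{(d-1)(K-2k)}\,(NM)^{k(D+2K-k+2)}\big).$$

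Both bounds dominate $N^d+n^k$. By Proposition 4, it suffices to list the attainable pairs.

*1) Bound (i).* Write $Z=[Z_1\ Z_2\ W]$, with $Z_1,Z_2\in\mathcal V^k$ and $W\in\mathcal V^{K-3k}$. Split $T=[T_0\ T_1\ T_2\ T_3]$ according to the blocks $Y,Z_1,Z_2,W$. For each $T\in\mathcal T$ and each $W$, form the $n^k\times n^k$ matrices
$$F_1[Z_1,Y]=\mathbf 1\{Y^TY=T_0,\ Y^TZ_1=T_1,\ Y^TW=T_3\},$$
$$F_2[Y,Z_2]=\mathbf 1\{Y^TZ_2=T_2\}.$$
The pair $(T,[Z_1\ Z_2\ W])$ is attainable exactly when $(F_1F_2)[Z_1,Z_2]>0$.

There are $|\mathcal T|\,n^{K-3k}$ products. Each is formed, computed and read in time $O(n^{\omega k}N^\varepsilon)$. Substituting (8) and $n=O(N^{d-1})$ proves (i).

*2) Bound (ii).* Write $Z=[Z_1\ W]$, with $Z_1\in\mathcal V^k$ and $W\in\mathcal V^{K-2k}$. Fix $W$ and denote its $i$th row by $w_i$. A *state* is a pair $(A,T)$ with $A\in\{-H,\dots,H\}^{D\times k}$ and $T\in\mathcal T$. We mark states in layers $0,\dots,D$ as follows.

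1. In layer $0$, mark $(Y,0)$ for every $Y\in\mathcal V^k$.
2. For $i=1,\dots,D$, take each marked state $(A,T)$ of layer $i-1$, and let $y$ be row $i$ of $A$. For each row vector $z\in\{-H,\dots,H\}^k$, let $A'$ be $A$ with row $i$ replaced by $z$. Mark $(A',\,T+y^T[y\ z\ w_i])$ in layer $i$.

By induction, the marked states of layer $i$ are exactly those of the following form, for some $Y\in\mathcal V^k$ with rows $y_1,\dots,y_D$ and some choice of $z_1,\dots,z_i$. The matrix $A$ has rows $z_1,\dots,z_i,y_{i+1},\dots,y_D$, and
$$T=\sum_{a\le i}y_a^T[y_a\ z_a\ w_a].$$
These partial sums all lie in $\mathcal T$. In particular, for $Z_1\in\mathcal V^k$, the state $(Z_1,T)$ is marked in layer $D$ exactly when $(T,[Z_1\ W])$ is attainable.

Each layer has $O(H^{Dk}|\mathcal T|)$ states, and each state has $O(H^k)$ transitions. There are $n^{K-2k}$ choices of $W$. Substituting (8) proves (ii). ∎

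Suppose that $M=O(N^\gamma)$. For every $K\ge3$, bound (i) has exponent at most
$$\big(K-\tfrac34\lfloor K/3\rfloor\big)d+O((1+\gamma)K^2).$$
Its leading term is at most $0.85\,dK$, and equals $\frac34dK$ when $3$ divides $K$.

For even $K$ and $D=d$, bound (ii) has exponent $\frac{1+\gamma}2dK+O((1+\gamma)K^2)$. For two components, its running time is $O((NM)^{D+5})$.

## V. Comparison of Exponents

Table I evaluates the proved bounds. The last column assumes integer data with $D=d$ and $M=O(\sqrt N)$, and uses $\omega\le9/4$. As shown after Proposition 2, such data can still induce $\Theta(N^{\mu_K})$ sign matrices.

**Table I.** Exponent of $N$, rounded up and with $\varepsilon$ omitted. A dash means that Proposition 3 gives the better bound.

| $d$ | $K$ | Algorithm of [1] | Sign-matrix count $\mu_K$ | Proposition 3 | Proposition 5 |
|---|---|---|---|---|---|
| 3 | 2 | 5 | 3 | 2.80 | – |
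| 4 | 2 | 7 | 5 | 4.64 | – |
| 4 | 3 | 10 | 6 | 5.84 | – |
| 4 | 4 | 13 | 6 | 5.97 | – |
| 6 | 3 | 16 | 12 | 11.60 | – |
| 40 | 2 | 79 | 77 | 76.08 | 67.50 |
| 40 | 3 | 118 | 114 | 113.10 | 96.75 |
| 100 | 6 | 595 | 579 | 578.07 | 478.50 |

## VI. Conclusions

Several $L_1$ principal components can be computed exactly in less time than it takes to list the sign matrices of orthonormal frames. For real data, the exponent of [1] falls by $K(K-1)/2+1+\eta$, where the final term, $0<\eta<1$, is the part beyond enumeration. For quantized data with $d$ large relative to $K$, it falls by a constant fraction.

We do not improve the case $K=1$, and we do not pass the enumeration exponent for $d=K\in\{2,3\}$. The algorithms use polynomial rather than linear space, have large hidden constants, and have not been implemented.
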